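\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[colorlinks]{hyperref}

\numberwithin{equation}{section}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bX}{\mathbb{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\de}{\mathrm{d}}
\newcommand{\id}{\mathbb{I}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sV}{\widehat{V}}
\newcommand{\srho}{\widehat{\varrho}}
\newcommand{\drho}{\widetilde{\varrho}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Convergence Proof for the Probability Flow ODE}
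\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Deterministic samplers for score-based generative models integrate the probability flow ODE with a learned score. Huang, Huang and Lin proved that in dimension $d$ an $L^2$ score error $\delta$ causes a total variation error $\cO(d^{3/4}\delta^{1/2})$, and that a Runge--Kutta method of order $p$ and step $h$ adds $\cO(d(dh)^p)$. We give short, self-contained proofs of both bounds. The first reduces to Parseval's identity in one Gaussian variable. This gives their main theorem in a stronger form, for every data distribution and with better dependence on the early stopping time. The second reduces to the classical local error estimate, applied once to the variational equation. Their discrete bound is printed with a factor that is logarithmic in the time horizon, whereas their argument gives a linear one. We prove it with the linear factor, and show by an example that the printed factor is false in general.
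\end{abstract}

\maketitle

\section{Introduction}

A score-based generative model \cite{Ho,Song} adds Gaussian noise to the data, learns the score (the gradient of the log-density) of each noisy distribution, and uses these scores to turn noise into new samples. The last stage can be carried out deterministically, by integrating the probability flow ODE. The score is known only up to a mean square error, and the ODE is solved only approximately. One wants to know how far these two errors move the law of the output.

Gr\"onwall's inequality gives Wasserstein bounds that are exponential in the integrated Lipschitz constant of the learned field \cite{BDD}. Polynomial bounds are available if a stochastic corrector is added \cite{CCLLLS}, or if the Jacobian or the divergence of the learned score is also assumed to be accurate \cite{LWCC,LDG,LZWC,WH}. Huang, Huang and Lin \cite{HHL} need neither. For compactly supported data and a learned score with two bounded derivatives, their main theorem \cite[Theorem 3.5]{HHL} bounds the total variation error by $\cO(d^{3/4}\delta^{1/2})$. With $p+1$ bounded derivatives, \cite[Theorem 3.10]{HHL} extends it to Runge--Kutta methods. Their sequel \cite{HHL2} treats such methods with only two derivatives, with $d^{7/4}$ in place of $d^{3/4}$. Splitting schemes are studied in \cite{LLG}.

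The argument of \cite{HHL} is the only proof of these two theorems that we know. For the score error, it combines a quoted $L^1$ Gagliardo--Nirenberg inequality with pointwise bounds on the derivatives of the log-density, moment computations, and a tail estimate for the generated density. For the discretization error, it embeds the numerical scheme in an auxiliary ODE. The velocity of that ODE involves the inverse of the Runge--Kutta map, and is estimated by a six-case induction on tensor expressions. We show that all of these ingredients can be dropped.

\subsection{Our Contributions}
\begin{itemize}
\item Theorem~\ref{t:continuous} implies the main theorem of \cite{HHL}. Its score matching term needs no assumption on the data. The quantity $T\tau^{-2}D^3$ of \cite{HHL} is replaced by $T+\tau^{-1/2}$, where $T$ is the time horizon, $\tau$ is the early stopping time, and $D$ is the size of the support.
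\item Theorem~\ref{t:discrete} gives the Runge--Kutta bound, with the same powers of the dimension, the step size and the smoothness constants as in \cite{HHL}. Its time factor is smaller than the one that the proof in \cite{HHL} produces.
\item The factor $\log(T/\tau)$ printed in \cite[Theorem 3.10]{HHL} comes from a slip in the last line of that proof. Section~\ref{s:example} shows that the printed statement fails for large $T$. We recover it when $T=\cO(\log(T/\tau))$.
\end{itemize}

Two observations shorten the proof. First, once the data point is fixed, the noisy distribution is a single Gaussian, and the estimates that we need survive averaging over the data point. For one Gaussian variable, the interpolation step is the inequality $n+1\le\sqrt{n(n-1)}+2$, applied to Hermite coefficients. Second, the Jacobian of a Runge--Kutta step is itself a Runge--Kutta step, for the variational equation. In a suitable norm, all derivatives of that equation have the same size. One dimension-free local error estimate then gives the required power of $d$, both for the position and for the Jacobian.

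Several ideas come from earlier work. The transport inequality of Lemma~\ref{l:transport}, its proof by characteristics, and the plan of bounding its right side by interpolation are from \cite{HHL}; see also \cite{LDG}. Interpolation inequalities for Gaussian measures are known \cite{OP}. Yakovlev, Markovich and Puchkin \cite[Lemma A.1]{YMP} use Hermite expansions to control a divergence in the statistical analysis of score matching, and Lemma~\ref{l:hermite} is a coordinatewise estimate of the same kind. A step-by-step splitting of the error appears in \cite{HHL2}, and densities are compared through position and Jacobian errors in \cite{LZWC,WH}. The local error estimate \cite[Section II.3]{HNW} and the fact that Runge--Kutta methods commute with differentiation \cite[Section VI.4]{HLW} are classical. Our contribution is the reduction of the two theorems to these elementary facts, each of which is proved below.

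\subsection{Notations}
\begin{itemize}
\item Distance: as in \cite{HHL}, $\TV(\mu,\nu)=|\mu-\nu|(\bR^d)\le2$, which for densities is the $L^1$ distance. It is jointly convex. It does not increase under a push-forward $F_\#$, and it is preserved if $F$ is a diffeomorphism.
\item Constants: $C_u$ is universal, and $C$ depends only on the parameters $p,s,B$ of Section~\ref{s:RK}. Their values may change between occurrences.
\item Gaussians: $\gamma$ is the standard normal density on $\bR$, and $W\sim\cN(0,\id_d)$.
\item Norms: for $x\in\bR^d$ and $A\in\bR^{d\times d}$ we put
\[
\|A\|_*:=d\max_{k,l}|A_{kl}|,\qquad \|(x,A)\|_*:=\sqrt d\,\|x\|_2+\|A\|_*.
\]
Then $\|AA'\|_*\le\|A\|_*\|A'\|_*$, and $\|A\|_*$ dominates both $|\tr A|$ and the operator norm of $A$.
\end{itemize}

\section{Preliminaries}

\subsection{Score-based Generative Model}
Fix $0<\tau\le1$ and $T>\tau$. Let $X_0$ have the data distribution $\mu_*$ and be independent of $W$. The Ornstein--Uhlenbeck process started from $\mu_*$ has at time $t>0$ the density $q_t$ of
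\[
X_t:=\lambda_tX_0+\sigma_tW,\qquad \lambda_t=e^{-t},\qquad \sigma_t=\sqrt{1-e^{-2t}}.
\]
We write $\phi_t$ for the density of $\cN(\lambda_tX_0,\sigma_t^2\id_d)$. It is a random function, and $q_t=\E\phi_t$. The noise level $\sigma_t$ is increasing and satisfies
\begin{equation}\label{e:sigma}
1\le\sigma_t^{-2}=1+\frac1{e^{2t}-1}\le1+\frac1{2t}.
\end{equation}

The reversed densities $\varrho_t:=q_{T-t}$, $0\le t\le T-\tau$, are smooth and positive. The Fokker--Planck equation reads
\begin{equation}\label{e:FP}
\partial_t\varrho_t+\nabla\cdot(\varrho_tV_t)=0,\qquad V_t(x):=x+\nabla\log\varrho_t(x).
\end{equation}
Given a learned score $s_t$, set
\[
\sV_t(x):=x+s_t(x),\qquad e_t:=\sV_t-V_t=s_t-\nabla\log\varrho_t.
\]
Let $\Phi_{a,t}$ be the flow of $\dot y=\sV_t(y)$ from time $a$ to time $t$. Under Assumption~\ref{a:C2} below, $\sV_t$ is $C^1$ with a Lipschitz constant that is integrable in time, so $\Phi_{a,t}$ is a $C^1$ diffeomorphism of $\bR^d$. The continuous-time sampler with initial law $\srho_0$ has law $\srho_t:=(\Phi_{0,t})_\#\srho_0$.

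\subsection{Time Integrator}\label{s:RK}
For an equation $\dot z=f(t,z)$, a step of length $r$ of an explicit $s$-stage Runge--Kutta method, started at time $t$, is
\begin{equation}\label{e:RK}
z\mapsto z+r\sum_{j=1}^sb_jk_j,\qquad k_j=f\Big(t+c_jr,\ z+r\sum_{l<j}a_{jl}k_l\Big).
\end{equation}
We take $c_j\in[0,1]$, so that the score is evaluated only where it is defined, and put $B:=1+\max|a_{jl}|+\max|b_j|$. The method has order $p\ge1$ if, for every smooth $f$ in every dimension, the error of one step is $\cO(r^{p+1})$ as $r\to0$.

Take a grid $0=t_0<\dots<t_N=T-\tau$ with $h_i:=t_{i+1}-t_i\le h$. Let $F_i$ be the map \eqref{e:RK} for $f=\sV$, $t=t_i$ and $r=h_i$. The discrete sampler with initial law $\drho_0$ has laws $\drho_{t_{i+1}}:=(F_i)_\#\drho_{t_i}$.

\section{Main Results}

We use the hypotheses of \cite{HHL}, except that the condition on $s_t(0)$ in Assumption~\ref{a:C2} is weaker than theirs.

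\begin{assumption}\label{a:data}
The measure $\mu_*$ has compact support $K_*$. Put $D:=1+\max_{x\in K_*}\|x\|_\infty$.
\end{assumption}

\begin{assumption}\label{a:score}
The score error satisfies $\int_0^{T-\tau}\int_{\bR^d}\|e_t\|_2^2\,\varrho_t\,\de x\,\de t\le\delta^2$.
\end{assumption}

\begin{assumption}\label{a:C2}
The field $s_t(x)$ is measurable in $t$ and $C^2$ in $x$. All first and second partial derivatives in $x$ of its components are bounded in absolute value by $L_t$. Both $\cL:=\int_0^{T-\tau}L_t\,\de t$ and $\int_0^{T-\tau}\|s_t(0)\|_2\,\de t$ are finite.
\end{assumption}

\begin{theorem}\label{t:continuous}
Let $\mu_*$ be any probability measure on $\bR^d$. Under Assumptions~\ref{a:score} and~\ref{a:C2},
\begin{equation}\label{e:continuous}
\TV(\varrho_{T-\tau},\srho_{T-\tau})\le\TV(\varrho_0,\srho_0)+C_u\,d^{\frac34}\,T^{\frac14}\big(\cL+T+\tau^{-\frac12}\big)^{\frac12}\delta^{\frac12}.
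\end{equation}
Under Assumption~\ref{a:data}, we also have $\TV(\varrho_0,\cN(0,\id_d))\le3e^{-T}\sqrt d\,D$.
\end{theorem}

\begin{remark}
Since $\tau\le1$, $\tau<T$ and $D\ge1$, we have $T+\tau^{-1/2}\le2T\tau^{-2}D^3$. Hence Theorem~\ref{t:continuous} contains \cite[Theorem 3.5]{HHL}, whose score matching term is $C_ud^{3/4}T^{1/4}(\cL+T\tau^{-2}D^3)^{1/2}\delta^{1/2}$.
\end{remark}

The next hypothesis is used for a method of order $p$. It implies Assumption~\ref{a:C2} with $L_t=L$.

\begin{assumption}\label{a:Cp}
The field $s_t(x)$ is $C^{p+1}$ on $[0,T-\tau]\times\bR^d$. There is $L\ge1$ such that $\|s_t(x)\|_2\le L(\sqrt d+\|x\|_2)$, and all partial derivatives in $(t,x)$ of orders $1,\dots,p+1$ of its components are bounded in absolute value by $L$.
\end{assumption}

\begin{theorem}\label{t:discrete}
Under Assumptions~\ref{a:data}, \ref{a:score} and~\ref{a:Cp}, a Runge--Kutta method of order $p$ satisfies
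\begin{equation}\label{e:discrete}
\begin{split}
\TV(\varrho_{T-\tau},\drho_{T-\tau})\le{}&\TV(\varrho_0,\drho_0)+C_u\,d^{\frac34}\,T^{\frac14}\big(TL+\tau^{-\frac12}\big)^{\frac12}\delta^{\frac12}\\
&+C(p,s,B)\,d\,(LD)^{p+1}(hd)^p\int_\tau^T\frac{\de t}{\sigma_t}.
\end{split}
\end{equation}
\end{theorem}

\begin{remark}\label{r:log}
The score matching term in \eqref{e:discrete} is at most $C_ud^{3/4}T^{3/4}(L+\tau^{-2}D^3)^{1/2}\delta^{1/2}$, which is the one in \cite[Theorem 3.10]{HHL}. The proof of that theorem arrives at our last term with the larger integral $\int_\tau^T\sigma_t^{-2}\,\de t$. So Theorem~\ref{t:discrete} contains what that proof establishes.

The statement in \cite{HHL} has $\log(T/\tau)$ in place of the integral, although the integral is at least $T-\tau$. By \eqref{e:sigma},
\[
\int_\tau^T\frac{\de t}{\sigma_t}\le T-\tau+\frac12\log(T/\tau).
\]
Thus the printed form follows from \eqref{e:discrete} when $T-\tau\le K\log(T/\tau)$, with the constant multiplied by $K+1$. Without a restriction on $T$ it is false; see Section~\ref{s:example}.
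\end{remark}

\subsection{Proof Outline}
Both theorems rest on the quantity
\[
E(t):=\int_{\bR^d}|\nabla\cdot(\varrho_te_t)|\,\de x.
\]
In Appendix~\ref{s:transport} we show that the learned flow carries $\varrho_a$ to within $\int_a^bE(t)\,\de t$ of $\varrho_b$. Appendix~\ref{s:density} contains two short facts about $q_t$. In Appendix~\ref{s:score}, a Hermite expansion bounds $E(t)$ by $L^2(\varrho_t)$ norms of $e_t$ and of its second derivatives. H\"older's inequality then gives Theorem~\ref{t:continuous}.

For Theorem~\ref{t:discrete}, we take one numerical step forward and follow the learned flow back. The resulting map $\Phi_{t_i,t_{i+1}}^{-1}\circ F_i$ is within $\cO((h_idL)^{p+1})$ of the identity, together with its Jacobian. Such a map moves a Gaussian only slightly, so it moves $\varrho_{t_i}$ only slightly. This is carried out in Appendix~\ref{s:discretization}.

\section{A Long-Time Example}\label{s:example}

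This section is not used in the proofs. It shows that the time factor in \cite[Theorem 3.10]{HHL} has to be changed.

\begin{proposition}\label{p:example}
Let $d=p=1$, let $\mu_*$ be the unit mass at $0$, and fix $\tau\in(0,1]$. Run Euler's method with uniform steps from $\cN(0,1)$. There is a sequence of horizons, step sizes and learned scores, satisfying Assumptions~\ref{a:score} and~\ref{a:Cp}, along which
\begin{equation}\label{e:printed}
e^{-T}+T^{\frac34}(L+\tau^{-2})^{\frac12}\delta^{\frac12}+L^2h\log(T/\tau)\longrightarrow0,
\end{equation}
while $\TV(\varrho_{T-\tau},\drho_{T-\tau})\ge1/4$.
\end{proposition}

\begin{proof}
The idea is to put a score error near the grid times only, where Euler's method sees it and the time integral hardly does. Here $V_t(x)=-x/(e^{2(T-t)}-1)$. For a large integer $n$, put $h=n^{-1}$, $w=n^{-2}$ and $T=2n^2+\tau$. Let $\chi:\bR\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$, and supported in $(-2,2)$. Let $\psi$ be the $4$-periodic function equal to $x\chi(x)$ on $[-2,2]$. Consider the two learned velocities
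\[
\sV^0_t(x)=V_t(x)\,\chi\Big(\frac{x}{\log n}\Big)\chi\Big(\frac{T-t}{n}\Big),\qquad
\sV^1_t(x)=\sV^0_t(x)-w^2\psi\Big(\frac xw\Big)\sum_{i=0}^{n^3-1}\chi\Big(\frac{t-t_i}{w}\Big).
\]
Both scores $\sV^j_t(x)-x$ satisfy Assumption~\ref{a:Cp} with $L=\cO(\log n)$, where implied constants may depend on $\tau$. The cutoffs contribute $\cO(e^{-(\log n)^2/4}+e^{-4n})$ to the squared score error. The perturbation has size $\cO(w^2)$ on a set of times of measure at most $4wn^3$. So both scores satisfy Assumption~\ref{a:score} with $\delta^2=\cO(n^{-7})$. The left side of \eqref{e:printed} is therefore $\cO(n^{-1/4}\sqrt{\log n})$.

During the first $n^3$ steps, $\sV^0_{t_i}=0$, so the first sampler does not move. Each of these steps of the second sampler contracts every interval $[4kw-w,4kw+w]$, $k\in\mathbb Z$, towards its center by the factor $1-hw=1-n^{-3}$. Let $S_a:=\{x:\operatorname{dist}(x,4w\mathbb Z)\le aw\}$ for $0<a\le1$. The second sampler then carries $S_1$ into $S_{1/e}$. The Gaussian measure of $S_a$ tends to $a/2$, so after $n^3$ steps the two laws are at distance at least $1-e^{-1}-o(1)>1/2$.

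The remaining steps are the same for both samplers. They are diffeomorphisms, because $h\sup|\partial_x\sV^0_t|=\cO(1/n)$. Hence the two outputs are still more than $1/2$ apart, and one of them is at distance at least $1/4$ from $\varrho_{T-\tau}$.
\end{proof}

\section{Conclusion}
The main theorem of \cite{HHL} follows from Liouville's formula and Parseval's identity. Its Runge--Kutta version needs in addition one Taylor expansion and a Gaussian change of variables. Compact support enters only through moments of the data, in the initialization and discretization terms. Our example concerns $p=1$. We have not decided whether the factor $\log(T/\tau)$ is valid for all $T$ when $p\ge2$; neither our proof nor that of \cite{HHL} gives it.

\appendix

\section{Total Variation along the Learned Flow}\label{s:transport}

We apply the characteristic argument of \cite{HHL} to the true density alone. In this way no information on the generated law is needed.

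\begin{lemma}\label{l:transport}
Under Assumption~\ref{a:C2}, for $0\le a\le b\le T-\tau$,
\[
\TV\big((\Phi_{a,b})_\#\varrho_a,\varrho_b\big)\le\int_a^bE(t)\,\de t.
\]
\end{lemma}

\begin{proof}
Let $J_t:=\det\nabla\Phi_{a,t}>0$. The density of $(\Phi_{a,t}^{-1})_\#\varrho_t$ is $m_t:=(\varrho_t\circ\Phi_{a,t})J_t$, so the left side equals $\int|m_a-m_b|\,\de x$. For each $x$, the function $t\mapsto m_t(x)$ is absolutely continuous. Liouville's formula $\partial_tJ_t=((\nabla\cdot\sV_t)\circ\Phi_{a,t})J_t$ and \eqref{e:FP} give, for almost every $t$,
\[
\partial_tm_t=\Big(\big[\partial_t\varrho_t+\nabla\cdot(\varrho_t\sV_t)\big]\circ\Phi_{a,t}\Big)J_t=\Big(\big[\nabla\cdot(\varrho_te_t)\big]\circ\Phi_{a,t}\Big)J_t.
\]
By a change of variables, the right side has $L^1$ norm $E(t)$. Integrate in $t$ and use Tonelli's theorem.
\end{proof}

\section{Preliminary Estimates on the Forward Density}\label{s:density}

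\begin{lemma}\label{l:third}
For every $\mu_*$, every $t>0$ and every coordinate $i$, we have $\|\partial_i^3\log q_t\|_{L^2(q_t)}\le C_u\sigma_t^{-3}$.
\end{lemma}

\begin{proof}
Let $r_k:=\partial_i^kq_t/q_t$. Differentiating $q_t=\E\phi_t$ gives
\[
r_k(X_t)=\sigma_t^{-k}\,\E\big[(\gamma^{(k)}/\gamma)(W_i)\,\big|\,X_t\big].
\]
Since $\gamma^{(k)}/\gamma$ is a polynomial, Jensen's inequality gives $\|r_k\|_{L^6(q_t)}\le C_u\sigma_t^{-k}$ for $k\le3$. Now apply H\"older's inequality to $\partial_i^3\log q_t=r_3-3r_1r_2+2r_1^3$.
\end{proof}

\begin{lemma}\label{l:initial}
Under Assumption~\ref{a:data}, $\TV(q_T,\cN(0,\id_d))\le3\lambda_T\sqrt d\,D$.
\end{lemma}

\begin{proof}
We may assume $\lambda_T\le2/3$, since otherwise the right side exceeds $2$. Then $\sigma_T\ge1/3$. The derivative of the density of $\cN(0,\sigma_T^2\id_d)$ in a unit direction has $L^1$ norm $\E|W_1|/\sigma_T\le3$. So translating this Gaussian by $v$ moves it by at most $3\|v\|_2$ in total variation. Let $Z$ be a standard Gaussian vector independent of $(X_0,W)$. Then $\lambda_TZ+\sigma_TW\sim\cN(0,\id_d)$, and by convexity the distance is at most $3\lambda_T\E\|X_0-Z\|_2\le3\lambda_T\sqrt d\,D$.
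\end{proof}

\section{Score Estimation Error}\label{s:score}

\begin{lemma}\label{l:hermite}
Let $t>0$, and let $f\in C^2(\bR^d)$ satisfy $f,\partial_i^2f\in L^2(q_t)$. Then
\[
\Big(\int_{\bR^d}|\partial_i(q_tf)|\,\de x\Big)^2\le\|f\|_{L^2(q_t)}\|\partial_i^2f\|_{L^2(q_t)}+2\sigma_t^{-2}\|f\|_{L^2(q_t)}^2.
\]
\end{lemma}

\begin{proof}
We start with one Gaussian variable, and write $\|\cdot\|$ for the norm of $L^2(\gamma)$. The normalized Hermite polynomials $H_n$ form an orthonormal basis of this space, and $(\gamma H_n)'=-\sqrt{n+1}\,\gamma H_{n+1}$. Let $g\in C^2(\bR)$ satisfy $g,g''\in L^2(\gamma)$, and write $g=\sum_{n\ge0}a_nH_n$. Then
\[
g''=\sum_{n\ge2}\sqrt{n(n-1)}\,a_nH_{n-2},\qquad(\gamma g)'=-\gamma\sum_{n\ge0}\sqrt{n+1}\,a_nH_{n+1}.
\]
The first formula follows from two integrations by parts. A cutoff justifies them, because $g\gamma$ times any polynomial is integrable. It shows that the second series converges in $L^2(\gamma)$, and the second formula is then termwise differentiation of distributions. Since $n+1\le\sqrt{n(n-1)}+2$, Parseval's identity and the Cauchy--Schwarz inequality give
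\begin{equation}\label{e:1d}
\Big(\int_\bR|(\gamma g)'|\Big)^2\le\sum_{n\ge0}(n+1)a_n^2\le\|g\|\,\|g''\|+2\|g\|^2.
\end{equation}

Now freeze $X_0$ and the $W_j$ with $j\ne i$, and write $f(X_t)=g(W_i)$. This random function $g$ satisfies $\E\|g\|^2=\|f\|^2_{L^2(q_t)}$ and $\E\|g''\|^2=\sigma_t^4\|\partial_i^2f\|^2_{L^2(q_t)}$, so \eqref{e:1d} applies to it almost surely. Since $q_t=\E\phi_t$,
\[
\int_{\bR^d}|\partial_i(q_tf)|\,\de x\le\E\int_{\bR^d}|\partial_i(\phi_tf)|\,\de x=\sigma_t^{-1}\,\E\int_\bR|(\gamma g)'|.
\]
By Jensen's inequality and \eqref{e:1d}, the square of the right side is at most $\sigma_t^{-2}\E\big[\|g\|\|g''\|+2\|g\|^2\big]$. The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:continuous}]
Let $e_t^{(i)}$ be the $i$-th component of $e_t$, and put $\epsilon_i(t):=\|e_t^{(i)}\|_{L^2(\varrho_t)}$. Assumption~\ref{a:score} says that $\sum_i\int_0^{T-\tau}\epsilon_i^2\,\de t\le\delta^2$. By Assumption~\ref{a:C2}, Lemma~\ref{l:third} and \eqref{e:sigma},
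\[
\|\partial_i^2e_t^{(i)}\|_{L^2(\varrho_t)}\le K(t):=L_t+C_u\sigma_{T-t}^{-3},\qquad\int_0^{T-\tau}K\,\de t\le\cL+C_u\big(T+\tau^{-\frac12}\big).
\]
Also $2\sigma_{T-t}^{-2}\le3/\tau$. Hence Lemma~\ref{l:hermite} gives $E(t)\le\sum_i\big(\epsilon_i^{1/2}K^{1/2}+(3/\tau)^{1/2}\epsilon_i\big)$ for almost every $t$. Apply H\"older's inequality in the pair $(i,t)$, with exponents $4,2,4$ for the product $\epsilon_i^{1/2}\cdot K^{1/2}\cdot1$ and exponents $2,2$ for $\epsilon_i\cdot1$. We get
\[
\int_0^{T-\tau}E\,\de t\le\delta^{\frac12}\Big(d\int_0^{T-\tau}K\,\de t\Big)^{\frac12}(dT)^{\frac14}+\Big(\frac{3dT}{\tau}\Big)^{\frac12}\delta.
\]
If $y$ denotes the last term, then $\min\{2,y\}\le\sqrt{2y}\le2(dT)^{1/4}\tau^{-1/4}\delta^{1/2}$. Therefore
\begin{equation}\label{e:E}
\min\Big\{2,\int_0^{T-\tau}E\,\de t\Big\}\le C_u\,d^{\frac34}\,T^{\frac14}\big(\cL+T+\tau^{-\frac12}\big)^{\frac12}\delta^{\frac12}.
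\end{equation}
Compare both $\varrho_{T-\tau}$ and $\srho_{T-\tau}$ with $(\Phi_{0,T-\tau})_\#\varrho_0$. By Lemma~\ref{l:transport},
\[
\TV(\varrho_{T-\tau},\srho_{T-\tau})\le\TV(\varrho_0,\srho_0)+\int_0^{T-\tau}E\,\de t.
\]
The left side is at most $2$, so \eqref{e:E} gives \eqref{e:continuous}. The last assertion is Lemma~\ref{l:initial}.
\end{proof}

\section{Discretization Error}\label{s:discretization}

Theorem~\ref{t:discrete} follows from a comparison of one numerical step with the learned flow.

\begin{proposition}\label{p:step}
Under Assumptions~\ref{a:data} and~\ref{a:Cp}, for $0\le i<N$,
\[
\TV\big((F_i)_\#\varrho_{t_i},(\Phi_{t_i,t_{i+1}})_\#\varrho_{t_i}\big)\le C\,\frac{(h_idLD)^{p+1}}{\sigma_{T-t_i}}.
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{t:discrete}]
Pass from $\drho_{t_{i+1}}=(F_i)_\#\drho_{t_i}$ to $(F_i)_\#\varrho_{t_i}$, then to $(\Phi_{t_i,t_{i+1}})_\#\varrho_{t_i}$, and then to $\varrho_{t_{i+1}}$. Proposition~\ref{p:step} and Lemma~\ref{l:transport} give
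\[
\TV(\drho_{t_{i+1}},\varrho_{t_{i+1}})\le\TV(\drho_{t_i},\varrho_{t_i})+C(dLD)^{p+1}h^p\frac{h_i}{\sigma_{T-t_i}}+\int_{t_i}^{t_{i+1}}E\,\de t.
\]
Sum over $i$. Since $\sigma_t$ is increasing, $\sum_ih_i/\sigma_{T-t_i}\le\int_\tau^T\sigma_t^{-1}\,\de t$. Conclude by $\TV\le2$ and \eqref{e:E}, where now $\cL+T\le2TL$.
\end{proof}

\subsection{Proof of Proposition~\ref{p:step}}
We need two lemmas. The first says that a map close to the identity moves $q_t$ only slightly.

\begin{lemma}\label{l:near}
Let $G$ be a $C^1$ diffeomorphism of $\bR^d$, and put
\[
\eta(x):=\min\big\{1,\ \|(G(x)-x,\nabla G(x)-\id_d)\|_*\big\}.
\]
Then $\TV(G_\#q_t,q_t)\le8\sigma_t^{-1}\|\eta\|_{L^2(q_t)}$ for every $t>0$.
\end{lemma}

\begin{proof}
By convexity, the distance is at most $\E\,\TV(G_\#\phi_t,\phi_t)=\E\,\TV(\phi_t,(G^{-1})_\#\phi_t)$. Using the formula for the Gaussian density, we get
\[
\TV(G_\#q_t,q_t)\le2\,\E\int_{\bR^d}\big(\phi_t-(\phi_t\circ G)\,|\det\nabla G|\big)_+\de x=2\,\E(1-e^{-\Delta})_+,
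\]
where
\[
\Delta:=W\cdot v+\tfrac12\|v\|_2^2-\log|\det\nabla G(X_t)|,\qquad v:=\frac{G(X_t)-X_t}{\sigma_t}.
\]
Put $\theta:=\eta(X_t)/\sigma_t$ and $A:=\nabla G(X_t)-\id_d$. If $\theta\le1/2$, then $\|v\|_2\le\theta/\sqrt d$ and $\|A\|_*\le\theta$, so
\[
|\log\det(\id_d+A)|\le\sum_{k\ge1}\frac{|\tr A^k|}{k}\le\sum_{k\ge1}\theta^k\le2\theta.
\]
In this case $(1-e^{-\Delta})_+\le|\Delta|\le(3+\|W\|_2/\sqrt d)\,\theta$. If $\theta>1/2$, the last expression exceeds $1$, so it again bounds $(1-e^{-\Delta})_+$. By the Cauchy--Schwarz inequality, its expectation is at most $4(\E\theta^2)^{1/2}$.
\end{proof}

The second lemma is the classical local error estimate. We include its proof to make clear that the constant depends neither on the dimension nor on the norm.

\begin{lemma}\label{l:local}
Let $\cB$ be the closed unit ball around a point $z_0$ of a finite-dimensional normed space $\bX$, and give $\bR\times\bX$ the norm $|t|+\|z\|$. Let $f:[0,h]\times\cB\to\bX$ be $C^p$. Suppose that its derivatives of orders $0,\dots,p$ have norm at most $M$ as multilinear maps, where $M\ge1$ and $4sBhM\le1$. Take one step of length $h$ from $z_0$ with a method of order $p$, and then follow $\dot z=f(t,z)$ backwards from time $h$ to time $0$. The resulting point is within $C(hM)^{p+1}$ of $z_0$.
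\end{lemma}

\begin{proof}
Replacing $f(t,z)$ by $M^{-1}f(t/M,z)$ and $h$ by $hM$, we may assume $M=1$. For a step of length $r\le h$, the stage points and the result lie within $sBh\le1/4$ of $z_0$. Exact solutions move by at most $h\le1/4$. So all points considered stay in $\cB$.

Let $k_j(r)$ be the stages of a step of length $r$, and let $z(r)$ be the exact solution with $z(0)=z_0$. The error of this step is $r\kappa(r)$, where
\[
\kappa(r):=\sum_{j=1}^sb_jk_j(r)-\int_0^1z'(ur)\,\de u.
\]
If a curve in $[0,h]\times\cB$ has its first $m\le p$ derivatives bounded by $K$, then by the chain rule $f$ along this curve has its derivatives of orders $0,\dots,m$ bounded in terms of $m$ and $K$ only. Apply this to \eqref{e:RK} by induction on $j$, and to $z'(r)=f(r,z(r))$ by induction on $m$. It gives $\|\kappa^{(p)}\|\le C$ on $[0,h]$.

The vectors $\kappa(0),\dots,\kappa^{(p-1)}(0)$ do not change if $f$ is replaced by its Taylor polynomial of degree $p$ at $(0,z_0)$. So they vanish, because the method has order $p$. Taylor's formula now gives $\|h\kappa(h)\|\le Ch^{p+1}$. Finally, $f$ is $1$-Lipschitz, so the backward flow enlarges this error by a factor of at most $e^h\le2$.
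\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:step}]
We may assume $8sBh_idL\le1$, since otherwise the claim follows from $\TV\le2$. All partial derivatives of orders $1,\dots,p+1$ of the components of $\sV$ are bounded by $2L$. In particular, $\sV_t$ is $2dL$-Lipschitz. By induction on $j$, each stage $k_j$ is a $4dL$-Lipschitz function of the starting point. So $F_i(x)-x$ is $\frac12$-Lipschitz, and $F_i$ is a $C^1$ diffeomorphism by the contraction principle and the inverse function theorem. Put
\[
G:=\Phi_{t_i,t_{i+1}}^{-1}\circ F_i.
\]
The distance to be bounded equals $\TV(G_\#\varrho_{t_i},\varrho_{t_i})$. Let $\eta$ be as in Lemma~\ref{l:near}.

On $\bX=\bR^d\times\bR^{d\times d}$ with the norm $\|\cdot\|_*$, consider the variational equation, whose right side is
\[
f(t,x,A):=\big(\sV_t(x),\ \nabla\sV_t(x)+\nabla\sV_t(x)A\big).
\]
Fix $x_0\in\bR^d$ and let $z_0=(x_0,0)$. Differentiating \eqref{e:RK} with respect to the starting point shows that the stages for $f$ at $z_0$ are the pairs $(k_j(x_0),\nabla k_j(x_0))$. So the numerical step ends at $(F_i(x_0),\nabla F_i(x_0)-\id_d)$. The exact flow of $f$ moves $x$ by the flow of $\sV$, and multiplies $\id_d+A$ on the left by the Jacobian of that flow. Following it back to time $t_i$, we therefore arrive at $(G(x_0),\nabla G(x_0)-\id_d)$.

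Next we bound $f$ on the unit ball around $z_0$. Put $R(x):=1+\|x\|_2/\sqrt d$. On this ball, $\|A\|_*\le1$ and
\[
\sqrt d\,\|\sV_t(x)\|_2\le2dLR(x)\le4dLR(x_0).
\]
The $(t,x)$ part of a unit vector of $\bR\times\bX$ has $\ell^1$ norm at most $1$. Hence, along unit vectors, the derivatives of $\sV$ of orders $1,\dots,p$ and those of $\nabla\sV$ of orders $0,\dots,p$ have all entries bounded by $2L$. A vector or a matrix with such entries contributes at most $2dL$ to $\|\cdot\|_*$. By the Leibniz rule, an $m$-th derivative of $\nabla\sV_t(x)A$ is a sum of $m+1$ products, each of norm at most $2dL$. So the derivatives of $f$ of orders $0,\dots,p$ are bounded by
\[
M:=(2p+8)\,dLR(x_0).
\]
If $4sBh_iM\le1$, Lemma~\ref{l:local} gives
\[
\eta(x_0)\le C\big(h_idLR(x_0)\big)^{p+1}.
\]
If $4sBh_iM>1$, the same bound holds because $\eta\le1$.

Finally, $R(X_t)\le D+\|W\|_2/\sqrt d$ for every $t$, and $\E(\|W\|_2^2/d)^{p+1}\le\E W_1^{2p+2}$ by Jensen's inequality. Thus $\|\eta\|_{L^2(\varrho_{t_i})}\le C(h_idLD)^{p+1}$. Lemma~\ref{l:near}, applied at time $T-t_i$, completes the proof.
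\end{proof}

\end{document}
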